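\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\trnorm}[1]{\|#1\|_{1}}

\title{A second moment suffices for Pauli tomography lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum state tomography, one measures $n$ copies of an $N$-qubit state and must
describe the state to within $\eps$ in trace norm. General single-copy measurements
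need $\Theta(8^N/\eps^2)$ copies. Acharya, Dharmavarapu, Liu, and Yu proved that
Pauli measurements need $\Omega(9.118^N/\eps^2)$, even when chosen adaptively.

We give a short elementary proof of their theorem, with explicit constants. On their
hard instance, the second moment of the likelihood ratio against the maximally mixed
state depends neither on the hidden state nor on the measurement strategy. One
application of Cauchy--Schwarz therefore replaces Assouad's method, the mutual
information estimates, and the measurement information channel.

As a separate application, we combine the same argument with a matrix inequality of
Tropp to obtain $\Omega(10^N/\eps^2)$, which matches the known upper bound.
\end{abstract}

\section{Introduction}

\emph{Quantum state tomography} asks for a classical description of a state from
measurements on its copies. The input is $n$ copies of an $N$-qubit density matrix
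$\rho\in\C^{d\times d}$, where $d=2^N$. The output $\hat\rho$ must satisfy
$\trnorm{\hat\rho-\rho}\le\eps$ with probability at least $0.99$, whatever $\rho$ is.
The least $n$ for which this is possible is the \emph{copy complexity}.

The answer depends on the measurements available. It is $\Theta(4^N/\eps^2)$ for
\emph{entangled} measurements across all copies~\cite{HHJ,OW}, and
$\Theta(8^N/\eps^2)$ for \emph{single-copy} measurements, with or without
adaptivity~\cite{KRT,HHJ,CHLLS}. \emph{Pauli measurements}, which read each qubit in
the $X$, $Y$, or $Z$ basis, are much easier to carry out than either. The main
theorem of Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLYa} says that this convenience
costs an exponential factor. They derive it from a general information-theoretic
framework for constrained measurements. We show that it has a direct proof.

\subsection{Results}

We prove the following explicit form of their theorem.

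\begin{theorem}[{cf.\ \cite[Theorem 1.1]{ADLYa}}]\label{thm:main}
Let $N\ge1$ and $0<\eps\le1/200$. If a randomized algorithm making adaptive Pauli
measurements on $n$ copies learns every $N$-qubit state to trace-norm error $\eps$
with probability at least $0.99$, then
\[
n\ \ge\ 10^{-6}\cdot\frac{(4\cdot3^{3/4})^N}{\eps^2}\ \ge\ 10^{-6}\cdot\frac{9.118^N}{\eps^2}.
\]
\end{theorem}

The model and the range of $\eps$ are those of the original proof. So is the base:
$4\cdot3^{3/4}=2^{4-h(1/4)}$, where $h$ is the binary entropy. The whole proof is
Section~\ref{sec:main}. Beyond linear algebra, it uses only Hoeffding's inequality,
a net of the sphere, and the location of the binomial median.

The argument can also be applied to one Pauli weight at a time, which gives the
optimal rate.

\begin{theorem}\label{thm:ten}
There is an absolute constant $N_0$ such that, under the hypotheses of
Theorem~\ref{thm:main} and for $N\ge N_0$,
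\[
n\ \ge\ 10^{-5}\cdot\frac{10^N}{\eps^2}.
\]
\end{theorem}

Since $O(10^N/\eps^2)$ copies suffice~\cite{Yu,ADLYa}, this confirms the rate
conjectured in~\cite{ADLYa}. Theorem~\ref{thm:ten} needs one deeper input, a matrix
inequality of Tropp~\cite{Tropp}. It plays no part in the proof of
Theorem~\ref{thm:main}.

\subsection{Related works}

\paragraph{Pauli tomography}
The closest work is~\cite{ADLYa}, and we keep two of its ideas. One is to perturb
the maximally mixed state by high-weight Pauli strings with random signs. The other
is to bound a trace distance from below by testing against the perturbation itself.
Random sign perturbations, and an operator norm bound like our
Lemma~\ref{lem:good}, appear earlier in work of Liu and Acharya~\cite{LA}. The
framework of~\cite{ADLYa} also covers $k$-outcome measurements, which we do not
consider.

The sequel~\cite{ADLYb} proves $\Omega(10^N/(\sqrt N\eps^2))$ for arbitrary
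single-qubit measurements. It retains the mutual information framework, moves the
perturbation to weights at least $0.9N$, and controls its norm by a concentration
inequality based on free probability. Section~\ref{sec:ten} follows that paper in
using refined matrix concentration to reach higher weights. It removes the factor
$\sqrt N$, for Pauli measurements only.

\paragraph{Adaptive lower bounds}
Flammia, Gross, Liu, and Eisert~\cite{FGLE} and Lowe and Nayak~\cite{LN} handle
adaptivity by finding states on which \emph{every} allowed measurement is
uninformative. The latter quantify this by the chi-square divergence. We use the same
principle. They obtain such states from concentration of measure, whereas here the
required bound is an identity. Bounds for unrestricted adaptive measurements have
been proved by analyzing the posterior~\cite{CHLLS} or the Fisher
information~\cite{KLMR,NZ}. Small-ball estimates take the place of packings
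in~\cite{CHLLS,KLMR}, as they do here.

\paragraph{Classical estimation}
Combining a chi-square bound with a packing or a small-ball estimate is a known
alternative to Fano's inequality; see Guntuboyina~\cite{Gun} and Chen, Guntuboyina,
and Zhang~\cite{CGZ}. Our contribution is the observation that this method applies
directly to adaptive Pauli measurements.

\section{Our techniques}

\subsection{The idea through a one-qubit example}

For signs $z_X,z_Y,z_Z$ and a small $a>0$, consider the state
\[
\rho_z=\tfrac12\bigl(\eye+a(z_XX+z_YY+z_ZZ)\bigr).
\]
Each Pauli measurement produces a coin with mean $\pm a$. The direction of the bias
depends on $z$ and on the basis, but its size does not. The likelihood ratio against
a fair coin thus has second moment $1+a^2$ in every round, whatever happened before.
After $n$ adaptive rounds the second moment is exactly $(1+a^2)^n$.

\subsection{From one qubit to many}

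In the example, a measurement sees one of the three directions. On $N$ qubits, it
sees exactly one of the $3^k$ Pauli strings with a given support of size $k$. Put
coefficients of equal size and arbitrary sign on all strings of weight at least
$w\approx3N/4$. Then the second moment is $\exp(O(n\eps^23^{-w}))$ for every choice
of signs.

There are $\Omega(4^N)$ signs. An algorithm that is handed the maximally mixed state
knows nothing about them, and its output is close to a random hard state with
probability only $\exp(-\Omega(4^N))$. By Cauchy--Schwarz, the second moment has to
make up this deficit. Hence $n=\Omega(4^N3^w/\eps^2)$.

The proofs in~\cite{ADLYa,ADLYb} bound the information about each sign separately.
This requires a chain rule for mixtures of adaptive transcripts. It also leads them
to attach a state to every sign vector, so oversized perturbations are rescaled and
the rescaling is tracked through both mutual information bounds. We compare only two
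fixed states at a time, and we simply discard the bad sign vectors.

\section{Preliminaries}

\subsection{Pauli strings and Pauli measurements}

A \emph{Pauli string} is a matrix $P=P_1\otimes\dots\otimes P_N$ with
$P_j\in\{\eye_2,X,Y,Z\}$. Its \emph{support} is $\{j:P_j\ne\eye_2\}$, and its
\emph{weight} $|P|$ is the size of the support. The $d^2$ strings are Hermitian and
unitary, and they satisfy $\Tr[PQ]=d\cdot\mathbf 1\{P=Q\}$.

The \emph{Pauli measurement} in the basis $b\in\{X,Y,Z\}^N$ has outcomes
$x\in\{-1,1\}^N$ and rank-one projectors $M^b_x=\bigotimes_j(\eye_2+x_jb_j)/2$. On a
state $\rho$ it returns $x$ with probability $\Tr[\rho M_x^b]$. Write $P\sim b$ if
$P_j\in\{\eye_2,b_j\}$ for all $j$. Taking traces qubit by qubit gives
\begin{equation}\label{eq:character}
\Tr[PM_x^b]=\mathbf 1\{P\sim b\}\prod_{j:\,P_j\ne\eye_2}x_j .
\end{equation}
Each subset of qubits is the support of exactly one string $P\sim b$.

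\subsection{Problem setup}

An algorithm draws a random seed $R$, independent of the state. In round
$t=1,\dots,n$ it picks a basis $b_t$ as a function of $(R,x_1,\dots,x_{t-1})$,
measures a fresh copy, and records the outcome $x_t$. Its output $\hat\rho$ is any
matrix-valued function of the \emph{transcript} $(R,x_1,\dots,x_n)$. We write
$\Pr_\rho$ and $\E_\rho$ for probability and expectation over the transcript when
the state is $\rho$.

\subsection{Elementary facts}

\begin{fact}[Hoeffding's inequality~\cite{Ver}]\label{fact:hoeffding}
For independent uniform signs $z_i$, reals $c_i$ with $\sum_ic_i^2\le v$, and $t>0$,
we have $\Pr[\sum_ic_iz_i\ge t]\le e^{-t^2/(2v)}$.
\end{fact}

\begin{fact}[\cite{KB}]\label{fact:median}
The distribution $\mathrm{Bin}(N,p)$ has a median in
$[\lfloor Np\rfloor,\lceil Np\rceil]$. In particular,
$\Pr[\mathrm{Bin}(N,p)\ge\lfloor Np\rfloor]\ge1/2$.
\end{fact}

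\begin{fact}[see~\cite{Ver}]\label{fact:net}
There is a set $\mathcal U$ of at most $81^d$ unit vectors in $\C^d$ such that
$\opnorm{A}\le2\max_{u\in\mathcal U}|\langle u|A|u\rangle|$ for every Hermitian $A$.
\end{fact}

For the last fact, take a maximal $1/4$-separated set of unit vectors. Comparing the
volumes of balls of radii $1/8$ and $9/8$ in $\mathbb R^{2d}$ bounds its size by
$9^{2d}$. Replacing a unit vector $u$ by the nearest point of the set changes
$\langle u|A|u\rangle$ by at most $\opnorm A/2$.

\section{Lower bound for adaptive Pauli tomography}\label{sec:main}

\subsection{The hard instance}

\begin{definition}
Let $w=\lfloor3N/4\rfloor$, let $S$ be the set of non-identity Pauli strings of
weight at least $w$, and let $\ell=|S|$. For $z\in\{-1,1\}^S$, put
\[
W_z=\frac1{\sqrt\ell}\sum_{P\in S}z_PP,\qquad
\rho_z=\frac{\eye+20\eps W_z}{d},\qquad
\good=\{z:\opnorm{W_z}\le9\}.
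\]
\end{definition}

Since $W_z$ is traceless and $\eps\le1/200$, the matrix $\rho_z$ is a state for
every $z\in\good$. Moreover, $\ell\ge d^2/2$. For $N=1$ this holds because $\ell=3$.
For $N\ge2$ it follows from Fact~\ref{fact:median}, because the weight of a uniform
Pauli string has law $\mathrm{Bin}(N,3/4)$.

\begin{lemma}\label{lem:good}
$|\good|\ge\frac34\cdot2^\ell$.
\end{lemma}

\begin{proof}
For a unit vector $u$, expanding $|u\rangle\langle u|$ in Pauli strings gives
$\sum_P\langle u|P|u\rangle^2=d$. So for uniform $z$, the number
$\langle u|W_z|u\rangle$ is a random signed sum whose squared coefficients add up to
at most $d/\ell\le2/d$. By Fact~\ref{fact:hoeffding}, its absolute value exceeds
$9/2$ with probability at most $2e^{-81d/16}\le2e^{-5d}$. By Fact~\ref{fact:net} and
a union bound, $\Pr[z\notin\good]\le2(81/e^5)^d$, which is less than $1/4$ for
$d\ge4$. For $d=2$, every $z$ has $\opnorm{W_z}\le\sqrt3$.
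\end{proof}

\subsection{Handling adaptivity via the second moment}

For Theorem~\ref{thm:main} we need the next lemma only with $\sigma=\eye/d$ and
$\lambda=1$.

\begin{lemma}\label{lem:moment}
Let $\rho,\sigma$ be states with $\sigma\succeq\lambda\eye/d$ for some $\lambda>0$,
and write $\rho-\sigma=\frac1d\sum_P\alpha_PP$. Suppose that
$\sum_{P\sim b}\alpha_P^2\le\kappa$ for every basis $b$. Then for every algorithm
and every event $E$ determined by its transcript,
\[
\Pr\nolimits_\rho[E]^2\le e^{n\kappa/\lambda}\,\Pr\nolimits_\sigma[E].
\]
\end{lemma}

\begin{proof}
Let $p_b$ and $q_b$ be the outcome distributions of $\rho$ and $\sigma$ in the basis
$b$, so that $q_b(x)\ge\lambda/d$. Distinct monomials are orthogonal on
$\{-1,1\}^N$. Hence~\eqref{eq:character} gives
$\sum_x(p_b(x)-q_b(x))^2=\frac1d\sum_{P\sim b}\alpha_P^2$, and
\[
\sum_x\frac{p_b(x)^2}{q_b(x)}=1+\sum_x\frac{(p_b(x)-q_b(x))^2}{q_b(x)}\le1+\frac\kappa\lambda .
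\]
The likelihood ratio of the transcript is
$L=\prod_{t=1}^np_{b_t}(x_t)/q_{b_t}(x_t)$. Given $(R,x_1,\dots,x_{t-1})$, the basis
$b_t$ is fixed, so the square of the $t$-th factor has conditional mean at most
$1+\kappa/\lambda$ under $\Pr_\sigma$. Averaging over $x_n,\dots,x_1$ in this order
gives $\E_\sigma[L^2]\le e^{n\kappa/\lambda}$. By Cauchy--Schwarz,
$\Pr_\rho[E]^2=\E_\sigma[L\mathbf 1_E]^2\le\E_\sigma[L^2]\Pr_\sigma[E]$.
\end{proof}

\subsection{One estimate fits few states}

\begin{lemma}\label{lem:ball}
For every matrix $A$, at most $2^\ell\min\{1/2,\,e^{-\ell/200}\}$ vectors
$z\in\good$ satisfy $\trnorm{A-\rho_z}\le\eps$.
\end{lemma}

\begin{proof}
Fix one such vector $z'$, if there is any. Every such $z$ satisfies
\[
18\eps\ \ge\ \opnorm{W_z}\trnorm{\rho_z-\rho_{z'}}\ \ge\ \Tr[W_z(\rho_z-\rho_{z'})]
\ =\ 20\eps\Bigl(1-\frac{\langle z,z'\rangle}{\ell}\Bigr),
\]
so $\langle z,z'\rangle\ge\ell/10$. A uniform $z\in\{-1,1\}^S$ has this property
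with probability at most $1/2$ by symmetry, and at most $e^{-\ell/200}$ by
Fact~\ref{fact:hoeffding}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Group the strings of $S$ by support. Each group has at least $3^w$ members, and for
any basis $b$, exactly one of them satisfies $P\sim b$. Thus at most $3^{-w}\ell$
strings of $S$ satisfy $P\sim b$. Each has $\alpha_P^2=400\eps^2/\ell$, so for
$z\in\good$, Lemma~\ref{lem:moment} applies to $\rho_z$ and $\sigma=\eye/d$ with
$\kappa=400\eps^23^{-w}$.

Let $E_z$ be the event $\trnorm{\hat\rho-\rho_z}\le\eps$. Lemmas~\ref{lem:good},
\ref{lem:moment}, and~\ref{lem:ball}, in this order, give
\begin{equation}\label{eq:chain}
\frac34\cdot0.99^2
\ \le\ 2^{-\ell}\sum_{z\in\good}\Pr\nolimits_{\rho_z}[E_z]^2
\ \le\ e^{n\kappa}\,\E_\sigma\Bigl[2^{-\ell}\sum_{z\in\good}\mathbf 1_{E_z}\Bigr]
\ \le\ e^{n\kappa}\min\Bigl\{\frac12,\,e^{-\ell/200}\Bigr\}.
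\end{equation}
The left side exceeds $1/\sqrt2$, and the minimum is at most the geometric mean
$e^{-\ell/400}/\sqrt2$. Therefore $n\kappa\ge\ell/400$, that is,
\[
n\ \ge\ \frac{\ell\,3^w}{160000\,\eps^2}
\ \ge\ \frac{(4^N/2)\,3^{3N/4-1}}{160000\,\eps^2}
\ \ge\ 10^{-6}\cdot\frac{(4\cdot3^{3/4})^N}{\eps^2}.
\]
Finally, $(4\cdot3^{3/4})^4=6912>9.118^4$. \qed

\begin{remark}
Inequality~\eqref{eq:chain} holds with any worst-case success probability in place
of $0.99$. If $n$ is below the bound of Theorem~\ref{thm:main}, then
$n\kappa\le\ell/400$, so this probability is at most $2\exp(-4^N/1600)$.
\end{remark}

\section{Tight lower bound for Pauli measurements}\label{sec:ten}

We now prove Theorem~\ref{thm:ten}. The plan is to choose unequal coefficients so
that the signs of every weight are equally hard to learn.

\subsection{A weighted hard instance}

Let $\mu_P=3^{|P|}/10^N$. This is the product distribution on Pauli strings with
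one-qubit probabilities $(1,3,3,3)/10$. In this section $z$ has one sign for each of
the $\ell=d^2-1$ non-identity strings, and we redefine
\[
W_z=\sum_{P\ne\eye}z_P\sqrt{\mu_P}\,P,\qquad
\rho_z=\frac{\eye+20\eps W_z}{d},\qquad
\good=\{z:\opnorm{W_z}\le4\}.
\]
For $z\in\good$, the matrix $\rho_z$ is a state and $\rho_z\succeq\eye/(2d)$. The
following result takes the place of the net argument.

\begin{theorem}[{\cite[Theorem 3.11]{Tropp}}]\label{thm:tropp}
Let $\Gamma=\sum_i\gamma_iH_i$, where the $H_i$ are Hermitian $d\times d$ matrices
and the $\gamma_i$ are independent standard Gaussians. Suppose that $\E[\Gamma^k]$
is a multiple of $\eye$ for every integer $k\ge0$. Put
\[
s=\Bigl\|\sum_iH_i^2\Bigr\|_{\mathrm{op}}^{1/2},\qquad
\omega=\max_{U_1,U_2,U_3\ \mathrm{unitary}}
\Bigl\|\sum_{i,j}H_iU_1H_jU_2H_iU_3H_j\Bigr\|_{\mathrm{op}}^{1/4}.
\]
Then $(\E\Tr[\Gamma^{2p}])^{1/(2p)}\le(2s+2^{1/4}p^{5/4}\omega)\,d^{1/(2p)}$ for
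every integer $p\ge1$.
\end{theorem}

\begin{lemma}\label{lem:good-ten}
For all sufficiently large $N$, $|\good|\ge\frac14\cdot2^\ell$.
\end{lemma}

\begin{proof}
Take $H_P=\sqrt{\mu_P}P$ over all Pauli strings, so that $s=1$. Conjugation by a
Pauli string only changes the signs of some terms of $\Gamma$, and so preserves its
law. Hence $\E[\Gamma^k]$ commutes with every Pauli string and is a multiple of
$\eye$.

To bound $\omega$ we adapt an argument of Bandeira, Boedihardjo, and van
Handel~\cite{BBvH}. Let $\Phi(A)=\sum_Q\mu_QQAQ$. On one qubit, $\Phi$ fixes
$\eye_2$ and multiplies $X,Y,Z$ by $(1+3-6)/10$. Thus $\Phi(P)=(-1/5)^{|P|}P$. The
matrix in the definition of $\omega$ is $T=\sum_P\mu_PPU_1\Phi(U_2PU_3)$. For a unit
vector $u$, convexity and $\mu_P\le0.3^N$ give
\[
\|Tu\|^2\le0.3^N\sum_P\|\Phi(U_2PU_3)u\|^2
=0.3^N\sum_P\|\Phi(P)u\|^2=0.3^N\Bigl(1+\frac3{25}\Bigr)^N=0.336^N .
\]
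The two sums agree because each is $d$ times the squared Hilbert--Schmidt norm of
the linear map $A\mapsto\Phi(A)u$. Therefore $\omega\le0.336^{N/8}$, and
Theorem~\ref{thm:tropp} with $p=N^2$ gives $\E\opnorm\Gamma\le2+o(1)$.

Set $z_P=\operatorname{sign}\gamma_P$ for $P\ne\eye$. Then
$\E[\Gamma\mid z]=\sqrt{2/\pi}\,W_z$. By Jensen's inequality,
$\E\opnorm{W_z}\le\sqrt{2\pi}+o(1)$, which is at most $3$ for large $N$. Markov's
inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ten}}

Suppose that $n\le10^{N-5}/\eps^2$. For $1\le k\le N$, call the set of strings of
weight $k$ the $k$-th \emph{layer}. Its size is $\ell_k=\binom Nk3^k\ge3N$. Let
$\hat z\in\good$ minimize $\trnorm{\hat\rho-\rho_{\hat z}}$, with ties broken by a
fixed rule. Let $E_{z,k}$ be the event that $\hat z$ and $z$ differ on at most a
quarter of layer $k$.

If $z\in\good$ and $\trnorm{\hat\rho-\rho_z}\le\eps$, then
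$\trnorm{\rho_z-\rho_{\hat z}}\le2\eps$. As in Lemma~\ref{lem:ball},
\[
8\eps\ \ge\ \Tr[W_z(\rho_z-\rho_{\hat z})]\ =\ 40\eps\sum_{P:\,z_P\ne\hat z_P}\mu_P .
\]
The last sum is thus at most $1/5$. Since $\mu$ is constant on each layer and the
layers have total mass at least $9/10$, some $E_{z,k}$ must occur. With
Lemma~\ref{lem:good-ten}, this gives
\begin{equation}\label{eq:layers}
\frac{0.99}4\ \le\ \sum_{k=1}^N2^{-\ell}\sum_{z\in\good}\Pr\nolimits_{\rho_z}[E_{z,k}].
\end{equation}

Fix $k$, and split $\good$ into at most $2^{\ell-\ell_k}$ classes according to the
signs outside layer $k$. In a class $\mathcal C$, pick any member $z'$ and let
$\sigma=\rho_{z'}$. For $z\in\mathcal C$, the coefficients $\alpha_P$ of
$\rho_z-\sigma$ vanish outside layer $k$, and
$\alpha_P^2\le1600\eps^23^k/10^N$ inside it. Exactly $\binom Nk$ strings of the
layer satisfy $P\sim b$. So Lemma~\ref{lem:moment} applies with $\lambda=1/2$ and
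$\kappa=1600\eps^2\ell_k/10^N$, and our assumption on $n$ gives
$n\kappa/\lambda\le\ell_k/16$.

By Fact~\ref{fact:hoeffding}, any fixed $\hat z$ makes $E_{z,k}$ hold for at most
$2^{\ell_k}e^{-\ell_k/8}$ members $z$ of $\mathcal C$. Hence
\[
\sum_{z\in\mathcal C}\Pr\nolimits_{\rho_z}[E_{z,k}]^2
\ \le\ e^{\ell_k/16}\,\E_\sigma\Bigl[\sum_{z\in\mathcal C}\mathbf 1_{E_{z,k}}\Bigr]
\ \le\ 2^{\ell_k}e^{-\ell_k/16}.
\]
Summing over the classes and applying Cauchy--Schwarz bounds the $k$-th term
of~\eqref{eq:layers} by $e^{-\ell_k/32}$. It follows that $0.99/4\le Ne^{-3N/32}$,
which is false for large $N$. \qed

\end{document}
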